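# On Random Filters and the Pooling Exponent

Claude

*Autonomous unpublished manuscript*

## Abstract

A convolutional unit that pools the squares of its filter responses prefers a sinusoid. We ask what it prefers when it pools their $p$-th powers instead. We answer this asymptotically for circular convolution with a large $k\times k$ filter of i.i.d. strictly subgaussian weights, such as Gaussian, uniform or $\pm1$ weights. For fixed $1\le p<2$ we find the maximal activation with its sharp constant, and show that every near-optimal input is close to a single sinusoid on almost all windows of side comparable to $k$. This covers absolute-value and ReLU average pooling. The conclusion is false for general filters, so here randomness is a cause of frequency selectivity. For fixed $p>2$, every near-optimal input is instead close to one reflected copy of the filter.

## 1. Introduction

Saxe et al. (2011) explained the success of untrained convolutional features by showing that a circular square-pooling unit is maximally activated by a sinusoid, whatever its filter. Their proof rests on Parseval's identity, and so on the exponent two. Yet the networks of Jarrett et al. (2009), which prompted that work, pool absolute values, and Pinto & Cox (2011) treat the exponent as a parameter to be searched.

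Two questions follow. (1) Does a random filter still prefer a sinusoid when its responses are pooled in $\ell^p$? (2) If so, for which $p$?

Section 2 treats $p<2$. Such a unit rewards responses of constant magnitude. A sinusoid is not of this kind, and a random filter has many nearly maximal frequencies from which a flatter response might be built. We prove that, to leading order, no combination of them helps, and that every substantial mixture hurts. Section 3 shows that for $p>2$ the sinusoid gives way to template matching.

The sharp results we know of for random convolutions are spectral. Halász (1973) found the maximum of a random trigonometric polynomial, with an error term of the same order as ours. Sen & Virág (2013) and Onatski (2025) found spectral norms of random Toeplitz matrices. For $p<2$, spectral information determines the maximal activation only up to a constant factor. A constant is likewise lost in comparisons of cut and spectral norms (Conlon & Zhao, 2017), and in norm inequalities for random sets of frequencies (Bourgain, 1989; Burstein et al., 2026). To identify the optimal input one must remove this factor, and that is our main contribution.

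## 2. The Optimal Input Below the Square

Write $[k]=\{0,\dots,k-1\}$, $N=k^2$ and $L=\log N$. The filter is $f(t)=\xi_t/k$ for $t\in[k]^2$. The $\xi_t$ are i.i.d. with mean zero and variance one, and are *strictly subgaussian*: $\mathbb E e^{z\xi_t}\le e^{z^2/2}$ for all real $z$. Put
$$e_\theta(t)=e^{2\pi i\theta\cdot t},\qquad F(\theta)=\sum_t f(t)e_{-\theta}(t).$$
An input is a real function $x$ on $\mathbb Z_n^2$ with $\|x\|_{\ell^2}=1$. With $*$ denoting circular convolution, the activation and its maximum are
$$a_p(x)=\|f*x\|_{\ell^p},\qquad M_p=\max_x a_p(x).$$

Throughout, $p$ is fixed, $k\to\infty$, and $n=n(k)\ge k$ is arbitrary. Constants may depend on $p$. "With high probability" means that there are sets $\Omega_k$ of filters, with probability tending to one, such that the claim holds along every sequence $f\in\Omega_k$. A sequence of inputs, which may depend on $f$, is *near-optimal* if $a_p(x)\ge(1-o(1))M_p$.

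For a uniform phase $\phi$, let $\gamma_p=(\mathbb E|\sqrt2\cos\phi|^p)^{1/p}$. Thus $\gamma_1^2=8/\pi^2$ and $\gamma_2=1$.

**Theorem 2.1** *Let $1\le p<2$. With high probability,*
$$\left(n^{1-2/p}M_p\right)^2=\gamma_p^2\log N+O(\log\log N).\tag{1}$$
*The same estimate holds with $M_p$ replaced by the activation of $\frac{\sqrt2}{n}\cos(2\pi\theta\cdot t+\phi)$, where $\theta$ maximizes $|F|$ on $n^{-1}\mathbb Z^2$ and $\phi$ is arbitrary.*

**Theorem 2.2** *Let $1\le p<2$. With high probability the following holds for all near-optimal $x$ and all $m$ with $k\le m=O(k)$. For all but an $o(1)$ fraction of $t\in\mathbb Z_n^2$, there are $\phi$ and $\theta\in\mathbb R^2$ with $|F(\theta)|=(1-o(1))\max|F|$ and*
$$\frac1{m^2}\sum_{v\in[m]^2}\left|n\,x(t+v)-\sqrt2\cos(2\pi\theta\cdot v+\phi)\right|^2=o(1).\tag{2}$$
*In particular, if $n=O(k)$, then $x$ is within $o(1)$ in $\ell^2([n]^2)$ of one sinusoid.*

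These results differ from the square-pooling case in two ways.

1. *Randomness matters.* Let $k=n$ be a large prime, and take the filter that subtracts the image mean. Sinusoids give $n^{1-2/p}a_p\le\gamma_p+o(1)$, while a nearly balanced $\pm1/n$ image gives $1-o(1)$.
2. *Selectivity is stricter.* At $p=2$, every mixture of nearly maximal frequencies is near-optimal. Below two, one frequency must win in almost every window.

The idea of the proof is as follows. We pass through the Fourier coefficients of a dual vector from large to small, keeping frequencies as long as they behave like independent random phases. The kept frequencies cannot beat one sinusoid. Each rejected frequency is nearly predictable from the kept ones. A counting argument then shows that a random filter supplies only about $\log N$ of squared gain per *kept* frequency, to be shared with all the rejected ones.

The selection is in the spirit of Chang's (2002) lemma and the fingerprint method of Kleitman & Winston (1982). The summation follows the greedy algorithm for matroids (Edmonds, 1971). Appendices A and B contain the proofs.

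### 2.1. Valid Convolution, ReLU and Bounded Pixels

**Corollary 2.3** *With high probability:*

*(i) If $1\le p<2$ and $n/k\to\infty$, the maximum for valid convolution is $(1+o(1))M_p$, and its near-optimal inputs satisfy Theorem 2.2.*

*(ii) The maximum of $\sum_t\max\{(f*x)(t),0\}$ over inputs is $(\sqrt2/\pi+o(1))\,n\sqrt L$, and its near-optimal inputs satisfy Theorem 2.2.*

*(iii) Over images with pixels in $[-1,1]$, the maximum of $n^{-2}\sum_t(f*x)(t)^2$ is $\frac{8}{\pi^2}L+O(\log L)$. A square-wave grating attains this estimate.*

*Proof.* (i) Valid convolution discards an $O(k/n)$ fraction of the responses. This never increases an activation, and costs the sinusoid a factor $1-o(1)$.

(ii) The sum equals $\frac12a_1(x)+\frac12F(0)\sum_tx(t)$. The last term is $O(n\sqrt{\log L})$ by Lemma A.1(a).

(iii) By duality and reflection, the maximum is $n^{-2}M_1^2$. For the grating, take the sign of the sinusoid in Theorem 2.1. It has a fraction at least $8/\pi^2-O(1/L)$ of its energy at $\pm\theta$, and Lemma A.1(d) applies. □

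## 3. What Happens Above the Square?

Saxe et al. refuted, for square pooling, the guess that a noisy filter should prefer a noisy input. For every larger exponent the guess is correct.

**Theorem 3.1** *Let $2<p\le\infty$, with circular or valid convolution. With high probability $M_p=1+o(1)$, and every near-optimal input is within $o(1)$ in $\ell^2$ of $\pm f(t_0-\cdot)$ for some $t_0$. Every sinusoidal input with frequency in $n^{-1}\mathbb Z^2$ has activation $o(1)$.*

This side is much easier. It follows from the interpolation argument of Tomas (1975), as shown in Appendix C.

## 4. Conclusion

For large random filters, the exponent two separates units that prefer a grating from units that prefer their own filter. The results are asymptotic, and they give no numerical guarantee for small filters or for classification accuracy. We have not treated heavier-tailed weights, or valid convolution with $p<2$ and $n/k$ bounded.

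## A. Proof of Theorem 2.1

In Appendices A and B, norms, inner products and Fourier coefficients of functions on a window or on $\mathbb Z_n^2$ use the uniform probability measure. Coefficient vectors carry the Euclidean norm. For a frequency, $\|\theta\|$ is the sup-norm distance to $\mathbb Z^2$. For weights indexed by frequencies, $w(P)$ means $\sum_{\theta\in P}w(\theta)$. Set $\gamma=\gamma_p$, $1/p+1/q=1$, and
$$w=|F|^2/L,\qquad r=L/k,\qquad g=\lceil kL\rceil,\qquad \epsilon=C_0\frac{\log L}{L}.$$
The constant $C_0\ge30$ is fixed in A.3.

Let $\mathcal G=(g^{-1}\mathbb Z/\mathbb Z)^2$ and $\mathcal G_0=\{\theta\in\mathcal G:\|2\theta\|\le L^3/k\}$, so that $|\mathcal G_0|=O(L^8)$. Call $P\subset\mathcal G\setminus\mathcal G_0$ *admissible* if the $2|P|$ points $\pm\theta$, $\theta\in P$, are at pairwise distance at least $r$.

### A.1. The Spectrum of the Filter

We use the large sieve inequality: for $r$-separated frequencies,
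$$\mathbb E_{[m]^2}\Big|\sum c_\theta e_\theta\Big|^2\le\Big(1+\frac1{rm}\Big)^2\sum|c_\theta|^2.\tag{3}$$
It follows by expanding the square against $\psi\otimes\psi$, where $\psi\ge1_{[m]}$ is Selberg's majorant. This function has sum at most $m+1/r$, and its Fourier series vanishes at distance at least $r$ from $\mathbb Z$ (Montgomery, 1978).

Suppose the Gram matrix of the vectors $e_{\pm\theta}$, $\theta\in P$, in $L^2([k]^2)$ has norm at most $\kappa$. Then $Lw(P)=\xi^TS\xi$, where $S\succeq0$ has rank at most $2|P|$ and norm at most $\kappa/2$. For an independent standard Gaussian vector $G$ and $0<\beta<1/\kappa$,
$$\mathbb Ee^{\beta\xi^TS\xi}=\mathbb Ee^{\sqrt{2\beta}\,G^TS^{1/2}\xi}\le\mathbb Ee^{\beta G^TSG}\le(1-\beta\kappa)^{-|P|}.$$
Taking $\beta=(1-1/L)/\kappa$ gives
$$\Pr\{w(P)\ge z\}\le L^{|P|}N^{-(1-1/L)z/\kappa}.\tag{4}$$
For any single frequency we may take $\kappa=2$. For admissible $P$, inequality (3) makes the bound $L^{|P|}N^{-\lambda z}$, where $\lambda=(1-1/L)(1+1/L)^{-2}$.

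**Lemma A.1** *With high probability:*

*(a) $w\le\epsilon$ on $\mathcal G_0$, and $w\le1/2$ at all frequencies of order less than $L$.*

*(b) $\max w\le1+O(\log L/L)$, and rounding a frequency to $\mathcal G$ changes $w$ by $O(1/L)$.*

*(c) If $w(\theta),w(\theta')\to1$ and $\|\theta-\theta'\|\le2r$, then $k\|\theta-\theta'\|\to0$.*

*(d) The maximum of $w$ on $n^{-1}\mathbb Z^2$ is at least $1-O(\log L/L)$.*

*Proof.* (a) Apply (4) with $\kappa=2$ to the $O(L^8)$ frequencies concerned.

(b) On $\mathcal G\setminus\mathcal G_0$, use (4) with $\lambda z=1+4\log L/L$. Extend to all frequencies by (a) and Bernstein's inequality, $|w(\theta)-w(\theta')|\le4\pi k\|\theta-\theta'\|\max w$.

(c) Fix $c>0$. There is $\rho<1$ with $|\mathbb E_{[k]^2}e_\theta|\le\rho$ whenever $\|\theta\|\ge c/k$. Hence pairs in $\mathcal G\setminus\mathcal G_0$ at distance between $c/k$ and $3r$ have $\kappa\le1+\rho+o(1)$. There are $NL^{O(1)}$ such pairs. By (4), with high probability all of them have $w(\theta)+w(\theta')\le(3+\rho)/2<2$. Now round to the grid and diagonalize over $c=1,\frac12,\frac13,\dots$.

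(d) Choose $M\asymp N/L^2$ points of $n^{-1}\mathbb Z^2\cap[\frac18,\frac38]^2$ that are $r$-separated. The variables $\sqrt2\,\mathrm{Re}\,F(\theta_j)$ have covariances $\delta_{jj'}+O(1/L)$. For Gaussian weights, Slepian's inequality shows that their maximum exceeds $(2L-O(\log L))^{1/2}$ with high probability.

For other weights, use Proposition 2.1 of Chernozhukov et al. (2017). It concerns normalized sums of $N$ independent centered vectors in $\mathbb R^M$, with uniformly subexponential entries and average coordinate variances bounded below. It states that probabilities of rectangles differ from their Gaussian counterparts by $O((\log^7(MN)/N)^{1/6})$, which here is $o(1)$. □

By (a) and (d), the maximizing frequency in Theorem 2.1 has some order $d\ge L$. So $\theta\cdot t$ is uniform on $d^{-1}\mathbb Z/\mathbb Z$, and $\|\sqrt2\cos(2\pi\theta\cdot t+\phi)\|_p=\gamma+O(1/L)$ for every $\phi$. With (b) and (d), this proves the claim about the sinusoid. It remains to bound $M_p$ from above.

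### A.2. Selecting Nearly Independent Frequencies

This step does not involve the filter. Let $\ell=\lfloor k/L^2\rfloor$, $Q=[\ell]^2$ and $B=(g/\ell)^2\le L^7$. For functions on $Q$, Parseval's identity on $\mathbb Z_g^2$ gives
$$\sum_{\theta\in\mathcal G}|\hat s(\theta)|^2=B\|s\|_2^2,\qquad\Big\|\sum_{\theta\in\mathcal G}c_\theta e_\theta\Big\|_2^2\le B\sum|c_\theta|^2.\tag{5}$$

Take any admissible $\Theta$ and any real $s$ on $Q$ with $\|s\|_q\le1$, so that $\|s\|_2\le1$. For $\theta\in\Theta$ and $A\subset\Theta$ put
$$c_\theta=\sqrt2\,\hat s(\theta),\qquad\mu_\theta=|c_\theta|^2,\qquad y_A=\sqrt2\,\mathrm{Re}\sum_{\theta\in A}c_\theta e_\theta,\qquad Z_A=\sum_{\theta\in A}c_\theta e^{i\phi_\theta},$$
where the $\phi_\theta$ are independent uniform phases. Then
$$\mu_\theta\le2,\qquad \mu(\Theta)\le B,\qquad\|y_A\|_2\le B,\qquad\langle s,y_A\rangle=\mu(A).$$

Set $X=L^{15/(2-p)}$ and $\delta=X^{-3}L^{-8}$. With $J_d$ the Bessel functions, define
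$$H_A(\zeta)=\mathbb E_Qe^{i\zeta y_A}-\prod_{\theta\in A}J_0\big(\zeta\sqrt{2\mu_\theta}\big),\qquad D(A)=\int_0^X|H_A(\zeta)|\,d\zeta.$$
The product is the characteristic function of $\sqrt2\,\mathrm{Re}\,Z_A$. Thus $D$ measures the failure of independence.

For $0\le j\le L^3$ let
$$\tau_j=2(1+1/L)^{-j},\qquad P_j=\{\theta\in\Theta:\mu_\theta>\tau_j\}.$$
Members of $P_j\setminus P_{j-1}$ have *level* $j$. Start from $A_0=\emptyset$. Obtain $A_j$ by adding to $A_{j-1}$ a subset of level $j$ that maximizes $\delta\mu(A_j)-D(A_j)$. From now on $A$ is the final set, so $A_j=A\cap P_j$.

**Lemma A.2** *We have $\mu(A)^p\le\gamma^p\,\mathbb E|Z_A|^p+O(1/L)$. Consequently $\mu(A)\le\gamma^2+O(1/L)$.*

*Proof.* The objective starts at zero and never decreases, so $D(A)\le\delta B$. As in Haagerup (1981), write
$$|y|^p=C_p\int_0^\infty(1-\cos\zeta y)\,\zeta^{-1-p}\,d\zeta.$$
Rotation invariance of $Z_A$ gives $\mathbb E|\sqrt2\,\mathrm{Re}\,Z_A|^p=\gamma^p\,\mathbb E|Z_A|^p$. Split the integral at $1/X$ and $X$. Using $|\mathrm{Re}\,H_A|\le\zeta^2B^2$ on the first part and $|H_A|\le2$ on the last,
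$$\big|\|y_A\|_p^p-\gamma^p\,\mathbb E|Z_A|^p\big|=O\big(B^2X^{p-2}+X^3\delta B+X^{-p}\big)=O(1/L).$$
Finally, $\mu(A)=\langle s,y_A\rangle\le\|y_A\|_p$ and $\mathbb E|Z_A|^p\le\mu(A)^{p/2}$. □

To describe the rejected frequencies, let $K=\lceil6X\rceil$. For real $y$ on $Q$, define
$$\Lambda_y(\theta)=\frac{3X}{\delta}\sum_{0<|d|\le K}\int_0^X\big|\widehat{e^{i\zeta y}}(d\theta)\big|\,d\zeta.$$
Multiplication by $d$ is at most $d^2$-to-one on $\mathcal G$. So (5) and Minkowski's inequality give a number $W$ with $1\le W\le L^{O(1)}$ such that, for all real $y,y'$,
$$\|\Lambda_y\|_{\ell^2(\mathcal G)}\le W,\qquad\|\Lambda_y-\Lambda_{y'}\|_{\ell^2(\mathcal G)}\le W\|y-y'\|_2.\tag{6}$$

**Lemma A.3** *If $\theta\notin A$ has level $j$, then $\Lambda_{y_{A_j}}(\theta)\ge\sqrt{\mu_\theta}$.*

*Proof.* Put $z=\zeta\sqrt{2\mu_\theta}\le2X$. The expansion $e^{iz\cos\phi}=\sum_di^dJ_d(z)e^{id\phi}$ gives
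$$\big|H_{A_j\cup\{\theta\}}(\zeta)-J_0(z)H_{A_j}(\zeta)\big|\le\sum_{d\ne0}|J_d(z)|\,\big|\widehat{e^{i\zeta y_{A_j}}}(-d\theta)\big|.$$
We have $|J_0|\le1$, and $|J_d(z)|\le\min\{z,(z/2)^{|d|}/|d|!\}$ for $d\neq0$. The terms with $|d|>K$ total at most $\mu_\theta\sum_{d>K}X^d/d!\le2^{-K}\mu_\theta$. Since $X2^{-K}\le\delta/2$ for large $k$, integration yields
$$D(A_j\cup\{\theta\})-D(A_j)\le\frac\delta2\Big(\sqrt{\mu_\theta}\,\Lambda_{y_{A_j}}(\theta)+\mu_\theta\Big).$$
By the choice of $A_j$, the left side is at least $\delta\mu_\theta$. □

### A.3. Counting the Large Coefficients

**Lemma A.4** *There is $C_1=C_1(p)$ with the following property. Fix $j$, $h$ and $m\ge1/(L^4\tau_j)$. As $\Theta$ and $s$ vary, at most $N^hL^{C_1m}$ sets $P_j$ occur with $|P_j|=m$ and $|A_j|=h$.*

*Proof.* Let $\eta=1/(2WBL^4)$. For each $\theta\in A_j$, record its position, its level $j'$, and the point of $\eta\sqrt{\tau_{j'}}(\mathbb Z+i\mathbb Z)$ nearest to $c_\theta$. Since $|c_\theta|^2\le2\tau_{j'}$, there are $O(\eta^{-2})$ choices for that point. The number of possible records is therefore at most $N^hL^{O(h)}$.

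Each rounding error is at most $\eta|c_\theta|$. By (5), the record determines functions $\tilde y_{j'}$ with $\|\tilde y_{j'}-y_{A_{j'}}\|_2\le B\eta$ for all $j'\le j$. By Lemma A.3, every $\theta\in P_j\setminus A_j$ satisfies, for some $j'\le j$,
$$\Lambda_{\tilde y_{j'}}(\theta)\ge\tfrac12\sqrt{\tau_j}\qquad\text{or}\qquad\big|\Lambda_{\tilde y_{j'}}(\theta)-\Lambda_{y_{A_{j'}}}(\theta)\big|\ge\tfrac12\sqrt{\tau_j}.$$

The first alternative defines a list that depends only on the record. By (6) its length is at most $4L^3W^2/\tau_j\le4L^7W^2m$. It therefore has at most $L^{O(m)}$ subsets of size at most $m$.

By (6) again, at most $4L^7W^2B^2\eta^2m=m/L$ frequencies satisfy the second alternative. These can be specified in at most $(g^2+1)^{m/L}\le e^{2m}$ ways. Multiplying the three counts proves the lemma. □

The families just counted are deterministic, and their members are admissible. Apply (4) to each member with $\lambda z=h+(C_1+5)m\log L/L$. The total failure probability is at most
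$$L^3\sum_{m\ge1}(m+1)L^{-4m}=o(1).$$
Fix $C_0=\max\{30,2C_1+10\}$. Then with high probability, simultaneously for all $\Theta$, $s$ and $j$,
$$w(P_j)-\epsilon|P_j|\le|A_j|/\lambda\qquad\text{whenever }|P_j|\ge1/(L^4\tau_j).\tag{7}$$
From here on we assume (7) and the conclusions of Lemma A.1.

### A.4. The Bound on One Window

We now choose $\Theta$. Scan the points of $\mathcal G$ with $w>\epsilon$ in decreasing order of $w$. Keep a point if it is at distance at least $r$ from all previously kept points and their negatives. The resulting set is admissible by Lemma A.1(a).

For $\theta\in\Theta$ put $u_\theta=w(\theta)-\epsilon$, so that $0<u_\theta\le1+o(1)$. For $b\in\mathbb C^\Theta$ define a function on $Q$ by
$$Tb=\sum_{\theta\in\Theta}\sqrt{2u_\theta}\,\mathrm{Re}(b_\theta e_\theta).$$
Then $\langle Tb,s\rangle=\mathrm{Re}\sum\sqrt{u_\theta}\,b_\theta\bar c_\theta$.

Given $s$, let $U(\tau)=u(\{\theta:\mu_\theta>\tau\})$. For $\tau_j\le\tau<\tau_{j-1}$, inequality (7) gives
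$$U(\tau)\le u(P_j)\le|A_j|/\lambda+2/(L^4\tau_j),$$
where the last term covers the case in which (7) does not apply. Below the last threshold, which is less than $N^{-2}$, we use $U\le2g^2$. Hence for all $\tau>0$,
$$U(\tau)\le\lambda^{-1}\#\{\theta\in A:(1+1/L)\mu_\theta>\tau\}+R(\tau),\tag{8}$$
where $R\ge0$ and $\int_0^\infty R=O(1/L)$. Integrating and using Lemma A.2,
$$\sum u_\theta\mu_\theta\le\mu(A)+O(1/L)\le\gamma^2+O(1/L).\tag{9}$$
By Cauchy–Schwarz and duality,
$$\|Tb\|_p\le(\gamma+O(1/L))\|b\|.\tag{10}$$

### A.5. From Windows to the Image

Multiply the input by $n$, so that $\|x\|_2=1$, and put $y=f*x/\sqrt L$. We must show that $\|y\|_p^2\le\gamma^2+O(\epsilon)$.

Let $\alpha=1-2\epsilon/w$ where $w>2\epsilon$, and $\alpha=0$ elsewhere. Define $y'$ by $\hat y'=\alpha\hat y$, and let $\sigma=\sum\alpha|\hat x|^2\le1$. Since $(1-\alpha)w\le2\epsilon$,
$$\|y-y'\|_2^2\le2\epsilon(1-\sigma),\qquad|\hat y'|^2=\alpha\,(w-2\epsilon)\,|\hat x|^2.\tag{11}$$

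Consider a pair $\pm\omega$ of frequencies of $\mathbb Z_n^2$ with $w(\omega)>2\epsilon$. By Lemma A.1(b) and the choice of $\Theta$, one member lies within $2r$ of some $\theta\in\Theta$ with $u_\theta\ge w(\omega)-2\epsilon$. Choose one such $\theta$, and place that member in a cell $\Gamma_\theta$. Since $\theta\notin\mathcal G_0$ we have $\omega\ne-\omega$, so the sets $\pm\Gamma_\theta$ are disjoint. Define
$$b_\theta(t)=\sqrt{2/u_\theta}\sum_{\omega\in\Gamma_\theta}\hat y'(\omega)e_\omega(t).$$
For uniform $t\in\mathbb Z_n^2$, Parseval's identity in $t$ and (11) give
$$\mathbb E_t\|b(t)\|^2\le\sigma,\qquad\mathbb E_t\|Tb(t)\|_2^2=\mathbb E_t\sum u_\theta|b_\theta(t)|^2=\|y'\|_2^2.\tag{12}$$

For $v\in Q$ and $\omega\in\Gamma_\theta$ we have $|e_\omega(v)-e_\theta(v)|\le8\pi r\ell\le8\pi/L$. Parseval's identity then gives $\mathbb E_t|y'(t+v)-(Tb(t))(v)|^2=O(L^{-2})$. Therefore
$$\|y'\|_p=\big(\mathbb E_t\|Tb(t)\|_p^p\big)^{1/p}+O(1/L).\tag{13}$$
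Combining (10)–(13),
$$\|y\|_p\le\gamma\sqrt\sigma+\sqrt{2\epsilon(1-\sigma)}+O(1/L)\le\sqrt{\gamma^2+2\epsilon}+O(1/L).$$
This proves (1). □

## B. Proof of Theorem 2.2

For nonnegative random variables $V$ we use the implication
$$\mathbb EV^2\le1+o(1)\ \text{ and }\ \mathbb EV^p\ge1-o(1)\quad\Longrightarrow\quad\mathbb E(V-1)^2\to0.\tag{14}$$
It follows from Hölder's inequality $\mathbb EV^p\le(\mathbb EV)^{2-p}(\mathbb EV^2)^{p-1}$.

Write $E(b)=\sum u_\theta|b_\theta|^2$ and $E_*(b)=\max u_\theta|b_\theta|^2$. We first examine near-equality in (10).

**Lemma B.1** *If $\|b\|\to1$ and $\|Tb\|_p\to\gamma$, then*
$$\|Tb\|_2^2\ge E(b)+\tfrac14\big(1-E_*(b)\big)-o(1).$$

*Proof.* Choose $s$ with $\|s\|_q=1$ and $\langle Tb,s\rangle=\|Tb\|_p$. Near-equality in (9) and in Cauchy–Schwarz gives
$$\sum u_\theta\mu_\theta\to\gamma^2,\qquad\mu(A)\to\gamma^2,\qquad\|b-\sqrt u\,c/\gamma\|\to0.$$
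By Lemma A.2 and (14), $|Z_A|\to\gamma$ in probability. Since $\mathbb E|Z_A|^6\le6\mu(A)^3$, it follows that
$$2\mu(A)^2-\sum_A\mu_\theta^2=\mathbb E|Z_A|^4\to\gamma^4.$$
Hence one member of $A$ has $\mu_\theta\to\gamma^2$, and the others have total mass $o(1)$.

The right side of (8) thus converges in $L^1(d\tau)$ to the indicator of $(0,\gamma^2)$. So does $U$, because $\int U\to\gamma^2$. As $U$ is monotone, there are thresholds $\tau\to\gamma^2$ for which $P=\{\theta:\mu_\theta>\tau\}$ has $u(P)\to1$. Consequently
$$\sum_\theta u_\theta\big(\sqrt{\mu_\theta}-\gamma1_P(\theta)\big)^2\le\sum u_\theta\mu_\theta-2\gamma\sqrt\tau\,u(P)+\gamma^2u(P)\to0.$$
So $\|b-b'\|\to0$, where $b'_\theta=\sqrt{u_\theta}\,c_\theta/|c_\theta|$ on $P$ and $b'_\theta=0$ elsewhere.

Now $Tb'=\sum_Pu_\theta h_\theta$ with $h_\theta=y_{\{\theta\}}/|c_\theta|$. Since $\theta\notin\mathcal G_0$, we have $\|h_\theta\|_2=1+O(1/L)$. Also $\langle h_\theta,s\rangle\ge\sqrt\tau$ and $\|s\|_2\le1$. For $\theta,\theta'\in P$ this gives $\|h_\theta+h_{\theta'}\|_2\ge2\sqrt\tau$, and so
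$$\langle h_\theta,h_{\theta'}\rangle\ge2\gamma^2-1-o(1)\ge\tfrac12,$$
because $\gamma^2\ge8/\pi^2$. Since $E(b')=\sum_Pu_\theta^2$ and $u(P)\to1$,
$$\|Tb'\|_2^2\ge E(b')+\tfrac12\big(1-E(b')\big)-o(1).$$
Moreover $E(b')\le u(P)\sqrt{E_*(b')}\le\frac12(1+E_*(b'))+o(1)$. This proves the claim for $b'$.

Finally, $\|Tb'\|_\infty\le2$, and $\|Tb-Tb'\|_1\to0$ by (10). Hence
$$\|Tb\|_2^2\ge\|Tb'\|_2^2+2\langle Tb-Tb',Tb'\rangle=\|Tb'\|_2^2-o(1).$$
Replacing $b'$ by $b$ changes $E$ and $E_*$ by $o(1)$. □

Let $x$ be near-optimal, scaled as in A.5. By Theorem 2.1, (11) and (13), $\mathbb E_t\|Tb(t)\|_p^p\to\gamma^p$. By (10), (12) and (14), both $\|b(t)\|$ and $\|Tb(t)\|_p/\gamma$ tend to one in $L^2(dt)$.

Lemma B.1 therefore holds uniformly on a set of $t$ of measure $1-o(1)$, on which also $E_*\le E\le1+o(1)$. Off that set, $\|Tb\|_2^2-E(b)\ge-2\|b\|^2$, and the integral of $\|b\|^2$ there is $o(1)$. But $\|Tb(t)\|_2^2-E(b(t))$ has mean exactly zero, by (12). We conclude that
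$$E_*(b(t))\to1\quad\text{and}\quad E(b(t))-E_*(b(t))\to0\qquad\text{in probability.}\tag{15}$$

It remains to pass from the response to the input, and to larger windows. By (12) and (15),
$$\sum w|\hat x|^2\ge\|y'\|_2^2\ge1-o(1).$$
As $\max w\le1+o(1)$, all but $o(1)$ of the energy of $x$ lies at frequencies with $w=1-o(1)$. For such a frequency $\omega\in\Gamma_\theta$ we also have $w(\theta)\to1$, so $\|\omega-\theta\|=o(1/k)$ by Lemma A.1(c). Bernstein's inequality for $F$ then gives
$$\hat y'(\omega)=(\chi_\theta+o(1))\,\hat x(\omega),\qquad\chi_\theta=F(\theta)/|F(\theta)|.$$
Since $m=O(k)$, we also have $e_\omega(v)=e_\theta(v)+o(1)$ on $[m]^2$. By Parseval's identity, uniformly in $v\in[m]^2$,
$$\mathbb E_t\Big|x(t+v)-\sum_\theta\sqrt{2u_\theta}\,\mathrm{Re}\big(\bar\chi_\theta b_\theta(t)e_\theta(v)\big)\Big|^2\to0.$$

For all but an $o(1)$ fraction of $t$, (15) shows that the largest term has amplitude $\sqrt2+o(1)$. Its frequency has $u_\theta\to1$, because $\|b(t)\|\to1$. By (3), the sum of the other terms has mean square at most $2(E-E_*)=o(1)$ over $[m]^2$. Markov's inequality now gives (2).

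If $n=O(k)$, take $m=2n$. Every window then contains a translate of $[n]^2$ by an element of $n\mathbb Z^2$, which gives the last claim. □

## C. Proof of Theorem 3.1

Norms here use counting measure, and $1/p+1/q=1$. Let $\mathbf C$ be the circular convolution matrix, and write $\mathbf C\mathbf C^T=\|f\|_2^2I+\mathbf R$. With high probability $\|f\|_2\to1$, and $\|\mathbf R\|_{2\to2}\le2L$ by Lemma A.1(b).

The entries of $\mathbf R$ are autocorrelations of $f$ at nonzero lags, and at most $4N$ lags contribute. Each is a centered quadratic form in $\xi$ whose matrix has operator norm and squared Frobenius norm at most $1/N$. By the Hanson–Wright inequality (Rudelson & Vershynin, 2013), it exceeds $L/k$ in magnitude with probability at most $2e^{-cL^2}$. So with high probability $\|\mathbf R\|_{1\to\infty}\le L/k$. By Riesz–Thorin interpolation,
$$\|\mathbf R\|_{q\to p}\le2Lk^{2/p-1}\to0.$$
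For $\|s\|_q=1$, as $q<2$, we obtain
$$\|\mathbf C^Ts\|_2^2=\|s\|_2^2+o(1)\le1+o(1).\tag{16}$$
Hence $M_p\le1+o(1)$, and valid activations are at most circular ones. The input $f(t_0-\cdot)/\|f\|_2$, with $t_0$ a valid position, shows that $M_p\ge\|f\|_2$ for both kinds of convolution.

Let $x$ be near-optimal for either kind. Choose $s$ with $\|s\|_q=1$ and $\langle x,\mathbf C^Ts\rangle\to1$. By (16), $\|x-\mathbf C^Ts\|_2\to0$ and $\|s\|_2\to1$. Since $\|s\|_2^2\le\|s\|_\infty^{2-q}$, the vector $s$ is within $o(1)$ in $\ell^q$ of a signed unit mass at some $t_0$. By (16) again, $x$ is within $o(1)$ of $\pm f(t_0-\cdot)$.

Finally, a sinusoidal input has activation at most $\sqrt2\,n^{2/p-1}\max|F|\to0$. □
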